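# The Exponential Threshold for Equal Requests to be Asymptotically Hardest in Binary Linear Codes is $3/2^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A storage code that can serve $t$ copies of any one request need not serve $t$ arbitrary requests. Lember and Riet showed that the two tasks are asymptotically equally hard for uniformly random binary codes with a fixed number $k$ of data symbols. We ask how large $t$ must be, as $k$ grows, for this to hold for *every* binary linear code. The answer is governed by $\theta=3/2^{2/3}=1.8898\ldots$, the growth rate of tri-colored sum-free sets in $\mathbb F_2^k$.

If $t\ge k^{43}\theta^k$, then every binary matrix with $k$ rows that serves $t$ copies of each request also serves any $(1-o(1))t$ requests. Nothing is assumed about its columns or the sizes of its recovery sets.

The base $\theta$ is optimal. For every $1<\beta<\theta$ there is $c>0$ such that, for all large $k$, some binary matrix with $k$ rows serves $t\ge\beta^k$ copies of each request but fails on a sequence of at most $(1-c)t$ requests taking only two values. Both results hold for ordinary as well as functional PIR and batch codes.

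## 1 Introduction

A matrix $G\in\mathrm{Mat}_{k\times n}(\mathbb F_2)$ encodes $k$ data symbols on $n$ servers, each server holding the linear combination given by its column. A *request* is a nonzero vector $\mathbf r\in\mathbb F_2^k$, and a *recovery set* for $\mathbf r$ is a set of columns with sum $\mathbf r$. Equal columns in different positions count as different columns. The matrix *serves* a sequence of requests if they have pairwise disjoint recovery sets. This is the common setting of linear batch codes [1], PIR codes [2] and their functional versions [3].

We use the $t$-parameters of Lember and Riet [4]. The largest number of copies of $\mathbf r$ that $G$ serves is $t_{\mathbf rP}(G)$. Its minimum over all requests is $t_{fP}(G)$, and its minimum over standard basis vectors is $t_P(G)$. The largest $t$ for which $G$ serves every sequence of $t$ requests is $t_{fb}(G)$. Restricting the requests to standard basis vectors gives $t_b(G)$. Thus $t_{fb}\le t_{fP}\le t_P$ and $t_{fb}\le t_b\le t_P$.

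It is shown in [4] that $t_{fb}=t_{fP}$ for $k=2$, that this fails for a $3$-by-$4$ matrix, and that $t_{fb}/t_{fP}\to1$ almost surely for uniformly random $G$ with $k$ fixed and $n\to\infty$. For the simplex code, equality is the Functional Batch Code Conjecture, which has recently been proved, see [6]. The minimum lengths of the two kinds of codes are studied in [3, 5]. If only recovery sets of size at most two are allowed, asymptotic equality for every matrix follows from the rainbow matching theorem of Correia, Pokrovskiy and Sudakov [7]. These results leave the following question, which we have not found in the literature.

**Question 1.1.** How large must $t_{fP}(G)$ be, in terms of $k$, to force $t_{fb}(G)=(1-o(1))\,t_{fP}(G)$ with no other assumption on $G$?

For fixed $k$ there are boundedly many types of minimal recovery sets, so one can average the services of constant sequences and round. This relies on requests being repeated many times, and suggests a threshold of at least $2^k$. We show that the correct base is
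$$\theta=3/2^{2/3}=2^{0.9182\ldots}.$$
In particular, asymptotic equality sets in while the requests in a sequence can still be pairwise different.

In Sect. 2 we show that a large family of zero-sum triples can be reassembled after half of its elements are randomly deleted. In Sect. 3 we deduce that $t_{fb}/t_{fP}\to1$ as $k\to\infty$ whenever $t_{fP}\ge k^{43}\theta^k$. In Sect. 4 we construct matrices showing that no smaller base works. Sect. 5 concludes.

## 2 Building blocks

Logarithms are binary, $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Implied constants in Sects. 2 and 3 are absolute. We first state the results that we quote.

A *tri-colored sum-free set* of size $m$ is a family of triples of vectors $(\mathbf a_i,\mathbf b_i,\mathbf c_i)$, $i\in[m]$, such that $\mathbf a_i+\mathbf b_j+\mathbf c_l=\mathbf 0$ if and only if $i=j=l$.

**Fact 2.1** ([8, Theorem 4.14], [9, Theorem 2]). The maximum size of a tri-colored sum-free set in $\mathbb F_2^k$ is at most $3\theta^k$ and at least $\theta^{k-o(k)}$.

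A hypergraph is *linear* if any two edges share at most one vertex.

**Fact 2.2** (Molloy and Reed [10]). The edges of a linear $3$-uniform hypergraph with degrees at most $\Delta$, where $\Delta\ge2$, can be partitioned into $\Delta+O(\Delta^{2/3}\log^4\Delta)$ matchings.

**Fact 2.3** (Edmonds [11]). A nonnegative weighting of the edges of a loopless multigraph is a convex combination of matchings if the weight at each vertex is at most $1$ and the weight inside each vertex set $U$ of odd size is at most $(|U|-1)/2$.

**Fact 2.4** (Margulis, Gabber and Galil, see [12, Sect. 8]). There is $c_0>0$ such that for every square $m$ there are permutations $\pi_1,\dots,\pi_4$ of $[m]$ with $\sum_i|\pi_i(S)\triangle S|\ge c_0|S|(m-|S|)/m$ for all $S\subseteq[m]$.

An *item* is an object with a *kind* in $\{1,2,3\}$ and a *value* in $\mathbb F_2^k$. A *triangle* consists of three items, one of each kind, whose values sum to zero. Let $\nu(I)$ be the maximum number of disjoint triangles in a set $I$ of items. If values are distinct within each kind, then the triangles in $I$ form a linear hypergraph.

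Throughout, $1/\eta$ is an integer larger than a suitable absolute constant.

**Lemma 2.5.** Let $I$ be a union of $N\ge\eta^{-9}\theta^k$ disjoint triangles, with values distinct within each kind, and let $D=\eta^{-6}$. Then the triangles $e$ in $I$ can be given weights $w_e\in[0,1]$ such that the weight at each item is at most $D$ and the total weight is at least $(1-4\eta)DN$.

*Proof.* By linear programming duality, the maximum total weight is the minimum over $f:I\to[0,1]$ of
$$D\sum_{v\in I}f(v)+\sum_e\big(1-f(e)\big)_+,\qquad\text{where } f(e)=\sum_{v\in e}f(v).\tag{1}$$
Call one of the $N$ given triangles *light* if $f(e)\le1-3\eta$. If at most $\eta N$ are light, the first term of (1) is already at least $(1-4\eta)DN$.

Otherwise the pigeonhole principle gives $N'\ge\eta^3N$ light triangles such that $f$ varies by at most $\eta$ on their items of kind 1, and likewise on their items of kind 2. Every triangle $e$ on these $3N'$ items has $f(e)\le1-\eta$, by comparison with the light triangle containing its item of kind 3.

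Suppose there are $X$ such triangles besides the $N'$ given ones. By linearity, each meets three different given triangles. Keep each of the $N'$ triangles independently with probability $p=6\theta^k/N'\le1$. For every other triangle whose three items are kept, delete one given triangle that it meets. What remains is a tri-colored sum-free set, so $pN'-p^3X\le3\theta^k$ by Fact 2.1. Hence
$$X\ge\frac{N'^3}{72\,\theta^{2k}}\ge\frac{\eta^{-9}N}{72},$$
and the second term of (1) is at least $\eta X\ge DN$. $\square$

**Proposition 2.6.** Let $I$ be a union of $m$ disjoint triangles in which each value occurs at most $M$ times within each kind, where $M\ge1$. Let $I$ be partitioned into groups of at most $\eta^{-2}$ items. Let $I'\subseteq I$ be a random set that contains each item with probability $1/2$ and whose intersections with the groups are independent. Then
$$\mathrm E\,\nu(I')\ge\big(\tfrac12-O(\eta)\big)m-3M\eta^{-9}\theta^k.$$

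Possibly only an eighth of the given triangles survive in $I'$. The proposition says that, for large $m$, almost all surviving items nevertheless fit into disjoint triangles.

*Proof.* Each given triangle agrees with at most $3(M-1)$ others in the value of some kind. A greedy coloring therefore splits the given triangles into at most $3M$ classes, each with distinct values within each kind. Discard the classes with fewer than $\eta^{-9}\theta^k$ triangles. It suffices to find, in expectation, $(1/2-O(\eta))N$ disjoint triangles among the surviving items of a class of size $N\ge\eta^{-9}\theta^k$.

Take the weights of Lemma 2.5 for this class. Reset $w_e$ to zero whenever two items of $e$ are in the same group. By linearity this loses weight at most $3N\eta^{-2}\le\eta DN$. Form a hypergraph $\mathcal H$ by selecting each triangle $e\subseteq I'$ on the items of the class independently with probability $w_e$. Then $\mathrm P(e\in\mathcal H)=w_e/8$.

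Fix $v\in e$ and condition on $e\in\mathcal H$. At most $3\eta^{-2}\le\eta D$ triangles through $v$ have another item in a group meeting $e$. Any other triangle $e'$ through $v$ lies in $\mathcal H$ with probability $w_{e'}/4$, and each of these events is correlated with at most $2\eta^{-2}$ of them, including itself. The number that occur thus has mean at most $D/4$ and variance at most $\eta^{-2}D/2$. By Chebyshev's inequality, the degree of $v$ exceeds $\Delta=D/4+2\eta D$ with conditional probability at most $\eta^2/2$.

Delete all edges at vertices of degree above $\Delta$. In expectation at least $(1-O(\eta))DN/8$ edges remain. By Fact 2.2 they split into $(1+O(\eta))D/4$ matchings, and we take the largest. $\square$

**Remark 2.7.** Counting triangles by sampling and deletion is a standard argument. Fox and Lovász [13] obtain the sharp count, which we do not need.

## 3 Above the threshold: PIR is asymptotically hardest for every matrix

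We first serve most of a given request sequence.

**Proposition 3.1.** There is an absolute constant $C$ with the following property. Let $G\in\mathrm{Mat}_{k\times n}(\mathbb F_2)$ and $t\ge2$, and let $\mathbf r_1,\dots,\mathbf r_t$ be requests with $t_{\mathbf r_iP}(G)\ge t$ for all $i$. Then $G$ serves a subsequence that omits at most $Ck\,t^{13/14}\theta^{k/14}\log t$ of them.

We will cut the recovery sets into pieces of size at most two, select disjoint pieces at random, and build new recovery sets from them.

*Proof.* If $(t/\theta^k)^{1/14}\le Ck$, there is nothing to prove. Otherwise put $1/\eta=\lfloor(t/\theta^k)^{1/14}\rfloor$ and $\mu=\eta^{-4}$. For large $C$, the number $\eta$ is as small as Sect. 2 requires, and
$$k\le1/\eta,\qquad\eta^{-14}\theta^k\le t.$$
It suffices to serve all but $O(k\eta t\log t)$ requests.

*Step 1: cutting.* For each $i$ fix $t$ disjoint recovery sets for $\mathbf r_i$ that are minimal under inclusion. Each has at most $k$ columns. Adjoin to each of them a new element, the *user* $i$. We regard these $t^2$ sets, and the pieces cut from them, as different objects even when they coincide. The *value* of a set of columns is their sum. Cut as follows.

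1. Consider all occurrences of columns in the $t^2$ sets. Whenever at least $\mu t$ occurrences have the same value, each of them becomes a *common piece*.
2. In each set, pair up the remaining columns arbitrarily. The user and the unpaired column, if there is one, form a piece called the *head*.
3. Whenever at least $\mu t$ pairs have the same value, each of them also becomes a common piece. Every other pair is *rare*, and is cut into two one-column pieces.

For a rare pair with columns $\mathbf a,\mathbf b$, create three items of kinds $1,2,3$ with values $\mathbf a,\mathbf b,\mathbf a+\mathbf b$. The first two are *carried* by the two pieces of the pair. The third is carried by the head of its set.

By construction, each value occurs fewer than $\mu t$ times within each kind of item. On the other hand, a value taken by some common piece is taken by at least $\mu t$ common pieces. There are at most $(k+1)t^2$ pieces, and each carries at most $k$ items.

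*Step 2: arranging the pieces in matchings.* View the pieces as edges of a multigraph on the columns and users, giving each one-element piece a private second vertex. All degrees are at most $t$. We check Fact 2.3 for the constant weight $(1-\eta)/t$.

If $|U|\ge1/\eta$, the weight inside $U$ is at most $(1-\eta)|U|/2\le(|U|-1)/2$. Suppose that $|U|<1/\eta$ is odd. The non-head pieces belonging to any one user form a matching, and all the heads together form a simple graph. So the number of edges inside $U$ is at most
$$t\,\frac{|U|-1}2+\binom{|U|}2\le(1+\eta)\,t\,\frac{|U|-1}2,$$
which suffices.

By Carathéodory's theorem, our weighting is a convex combination of at most $(k+1)t^2+1\le\eta t^3$ matchings. Let $K=2^J$ be the least power of two with $K\ge t^3$, so that $J=O(\log t)$. Take $\lceil(1-\eta)K\lambda\rceil$ copies of a matching with coefficient $\lambda$. This gives at most $K$ matchings, which cover each piece at least $q=\lceil(1-\eta)^2K/t\rceil$ times.

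After deleting surplus edges and adding empty matchings, we have $K$ matchings containing exactly $q$ copies of every piece. Put $\rho=qt/K$, and note that $1-2\eta\le\rho\le1$. Each copy of a piece carries its own copies of the items.

*Step 3: halving.* We perform $J$ rounds. After $j$ rounds, each surviving copy either lies in one of $K_j=K/2^j$ matchings or has been marked *spoiled*.

In the next round, pair up the matchings. The union of two paired matchings consists of alternating paths and cycles. In a component with $s>1/\eta$ edges, spoil $\lceil\eta s\rceil\le2\eta s$ edges so that the rest falls into components with at most $1/\eta$ edges. For each resulting component, toss a fair coin to decide whether its edges from the first or from the second matching survive. The survivors from the two matchings form one new matching. Every spoiled copy, old or new, survives according to a fair coin of its own and stays spoiled. All coins are independent.

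Every copy survives a round with probability $1/2$, and a coin governs at most $k/\eta\le\eta^{-2}$ items. At the end, the unspoiled survivors form a single matching. The expected number of surviving heads is $\rho t$. The expected number of spoiled survivors is at most $2\eta J(k+1)t$.

For a function $f$ from pieces to $\{0,\dots,k\}$, let $f_j$ be its sum over the copies present after $j$ rounds, divided by $K_j$. Then $(f_j)$ is a martingale with $f_0=(\rho/t)\sum f$. The sum of $f$ over the copies governed by one coin is at most $\eta^{-2}$. Hence the conditional variance of $f_{j+1}$ is at most $\eta^{-2}K_jf_j/(4K_{j+1}^2)=\eta^{-2}f_j/K_j$. Since $\sum_{j<J}1/K_j<1$, we obtain
$$\mathrm{Var}(f_j)\le\eta^{-2}f_0\qquad(0\le j\le J).\tag{2}$$

*Step 4: replacing common pieces.* For each common piece of its original set, a surviving head needs a surviving common piece of the same value. Fix such a value. Let $f$ indicate the common pieces with this value. Let $f'$ assign to each head the number of these pieces in its set, and be zero on other pieces. Then $f_0=f'_0\ge\rho\mu\ge\mu/2$, so (2) gives
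$$\mathrm E|f_J-f'_J|\le2\eta^{-1}\sqrt{f_0}\le3\eta f_0.$$
The numbers $f_0$ sum to at most $kt$ over all values. Thus we can assign distinct surviving common pieces to all but an expected $3\eta kt$ of these needs.

*Step 5: replacing rare pairs.* Let $I_j$ be the set of items present after $j$ rounds, and let $m_j=\mathrm E\,\nu(I_j)/K_j$. The set $I_0$ is a union of disjoint triangles, so the expected number of items of each kind in $I_j$ is $m_0K_j$. In particular, $m_j\le m_0\le kt$.

Let $f$ count the items of one kind and one value carried by a piece. Then $f_0\le\mu$, and by (2)
$$\mathrm E(f_j-2\mu)_+\le\mathrm{Var}(f_j)/\mu\le\eta^2f_0.$$
Take a maximum family of disjoint triangles in $I_j$. Deleting an expected number of at most $3\eta^2m_0K_j$ of them, we can ensure that every value occurs at most $M=2\mu K_j$ times within each kind. Apply Proposition 2.6 to the next round, conditionally on the past, with one group for each coin. This gives
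$$m_{j+1}\ge m_j-O(\eta m_0)-12\mu\eta^{-9}\theta^k\ge m_j-O(k\eta t).$$
Therefore all but an expected $O(Jk\eta t)$ of the items of kind 3 in $I_J$ lie in a family of disjoint triangles. For each triangle in this family, assign the pieces carrying its first two items to the head carrying its third. Their columns have the same sum as the rare pair they replace.

*Step 6: assembling.* Discard a surviving head if it is spoiled, has been assigned a spoiled copy, or lacks a replacement for one of its common pieces or rare pairs. The expected number of discarded heads is $O(Jk\eta t)$.

The other heads and their assigned pieces all lie in one matching. So these heads have different users, and no column is used twice. The columns in a head with user $i$ and in its assigned pieces sum to $\mathbf r_i$. For some outcome of the coins we have thus served at least $\rho t-O(Jk\eta t)$ requests. $\square$

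The omitted requests can be served by reserving a few additional requests in advance.

**Theorem 3.2.** Let $G\in\mathrm{Mat}_{k\times n}(\mathbb F_2)$ and $t\ge2$, and let $\mathcal R$ be a set of requests with $t_{\mathbf rP}(G)\ge t$ for all $\mathbf r\in\mathcal R$. Then, with $C$ as above, $G$ serves every sequence of at most
$$t\left(1-Ck^2\Big(\frac{\theta^k}t\Big)^{1/14}\log t\right)$$
requests from $\mathcal R$.

*Proof.* Let $e=\lfloor Ck\,t^{13/14}\theta^{k/14}\log t\rfloor$, and take a nonempty sequence of at most $t-ke$ requests from $\mathcal R$. Choose among them a basis of their span. Append $e$ extra copies of each basis vector, and pad the sequence to length $t$ with any members of $\mathcal R$. By Proposition 3.1 we can serve all but at most $e$ of these requests.

If $u$ original requests are omitted, then at most $e-u$ extra copies are omitted. So at least $u$ extra copies of each basis vector are served. Each omitted request is a sum of distinct basis vectors, and we serve it by the union of the recovery sets of one extra copy of each of them. $\square$

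**Corollary 3.3.** Let $G$ be a binary matrix with $k$ rows. If $t_{fP}(G)\ge k^{43}\theta^k$, then
$$t_{fb}(G)\ge\big(1-O(k^{-1/14})\big)\,t_{fP}(G).$$
The same holds with $t_P,t_b$ in place of $t_{fP},t_{fb}$.

*Proof.* Let $\mathcal R$ consist of all requests or of the standard basis vectors, and write the corresponding PIR parameter as $t=\lambda\theta^k$. The relative loss in Theorem 3.2 is at most $Ck^2(k+\log\lambda)\lambda^{-1/14}$, which is $O(k^{-1/14})$ for $\lambda\ge k^{43}$. $\square$

**Remark 3.4.** Merging matchings along shortened alternating paths, as in Step 3, is due to Arora, Frieze and Kaplan [14], see also [15]. Kahn and Kayll [16] combined the matching polytope with the nibble method for hypergraphs of bounded edge size and small triple codegrees. Here neither hypothesis is available, and Fact 2.1 supplies the freedom to form new edges. We have not optimized the exponents $14$ and $43$.

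## 4 Below the threshold: two different requests can be harder

We start with a large set of vectors that has two partitions into triples, but no nearly perfect mixture of the two.

**Lemma 4.1.** For every integer $\ell\ge1$ there is $c_1>0$ such that the following holds for all large $d$. There are a binary space $U$ of dimension $(\ell+2)d+4\ell+2$, a number $L\ge\theta^{\ell d-o(d)}$, and three families $\mathcal A,\mathcal B,\mathcal C$ of $L$ vectors each in $U\times\mathbb F_2$, with the properties below. For $\alpha\in\{0,1\}$, an *$\alpha$-triple* consists of one vector from each family, with sum $(\mathbf 0,\alpha)$.

(i) For each $\alpha$, the $3L$ vectors can be partitioned into $\alpha$-triples.

(ii) A collection of disjoint $0$-triples and $1$-triples, with at least $L/3$ of each, has at most $(1-c_1)L$ members.

*Proof.* By Fact 2.1 there is a tri-colored sum-free set $(\mathbf a_i,\mathbf b_i,\mathbf c_i)_{i\in[m]}$ in $\mathbb F_2^d$, where $m=\theta^{d-o(d)}$ is a square. For $u\in\Omega=[m]^\ell$ put
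$$\mathbf b(u)=(\mathbf b_{u_1},\dots,\mathbf b_{u_\ell}),\qquad\mathbf c(u)=(\mathbf c_{u_1},\dots,\mathbf c_{u_\ell}),\qquad\phi(u)=\mathbf b_{u_1}+\dots+\mathbf b_{u_\ell}.$$
Let $D=4\ell+2$. Let $g_j$, $j\in\mathbb Z_D$, list the identity twice, together with the $4\ell$ permutations of $\Omega$ obtained by applying a permutation from Fact 2.4 in one coordinate. Fact 2.4 on each axis-parallel line and the Efron–Stein inequality for the indicator of $S$ give
$$\sum_j|g_j(S)\triangle S|\ge c_0\,\frac{|S|\,|\Omega\setminus S|}{|\Omega|}\qquad(S\subseteq\Omega).\tag{3}$$

Let $\mathbf e_j$, $j\in\mathbb Z_D$, be a basis of $\mathbb F_2^D$. Put $L=D|\Omega|$, and for $(u,j)\in\Omega\times\mathbb Z_D$ define
$$\begin{aligned}
A_{u,j}&=\big(\mathbf b(u)+\mathbf c(g_ju),\ \phi(u),\ \phi(g_ju),\ \mathbf e_j+\mathbf e_{j+1};\ j\bmod2\big),\\
B_{u,j}&=\big(\mathbf b(u),\ \phi(u),\ \mathbf 0,\ \mathbf e_j;\ j\bmod2\big),\\
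C_{u,j}&=\big(\mathbf c(u),\ \mathbf 0,\ \phi(u),\ \mathbf e_j;\ 0\big).
\end{aligned}$$

Suppose that $A_{u,j}+B_{v,i}+C_{v',i'}$ vanishes in $U$. In each coordinate $h$ on which $g_j$ does not act, we have $\mathbf a_{u_h}+\mathbf b_{v_h}+\mathbf c_{v'_h}=\mathbf 0$, so $v_h=v'_h=u_h$. At most one coordinate remains. Since $\mathbf b_1,\dots,\mathbf b_m$ are distinct, the two $\phi$-components force $v=u$ and $v'=g_ju$. Finally, $\{i,i'\}=\{j,j+1\}$. Thus $A_{u,j}$ lies in exactly one $0$-triple and one $1$-triple, respectively
$$\{A_{u,j},\,B_{u,j},\,C_{g_ju,\,j+1}\}\qquad\text{and}\qquad\{A_{u,j},\,B_{u,j+1},\,C_{g_ju,\,j}\}.$$
This proves (i).

For (ii), suppose the collection has $L-e$ members. Label $A_{u,j}$ by $\alpha$ if it is used in an $\alpha$-triple, so that $e$ of these vectors are unlabelled. Call the cyclic sequence $(A_{u,j})_j$ the *left star* of $u$, and $(A_{g_j^{-1}v,\,j})_j$ the *right star* of $v$.

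In a left star, a label $1$ cannot be followed by a label $0$, since both triples would use the same vector of $\mathcal B$. In a right star, a $0$ cannot be followed by a $1$, since both would use the same vector of $\mathcal C$. So every fully labelled star has constant labels.

Let $S$ and $S'$ be the sets of points whose left and right stars, respectively, are labelled $1$ throughout. If exactly one of $u\in S$ and $g_ju\in S'$ holds, then one of the two stars through $A_{u,j}$ contains an unlabelled vector. Hence $|g_j(S)\triangle S'|\le2e$ for all $j$. One $g_j$ is the identity, so $|g_j(S)\triangle S|\le4e$ for all $j$.

Counting the labels $1$ and $0$ gives $|S|\ge|\Omega|/3-e$ and $|\Omega\setminus S|\ge|\Omega|/3$. Now (3) yields $4De\ge c_0(|\Omega|/3-e)/3$. Therefore $e\ge c_1L$ for some $c_1>0$ depending only on $\ell$. $\square$

We want one request to need the $0$-triples and another to need the $1$-triples, while all constant request sequences can still be served. For this we make four prescribed vectors more expensive than all others.

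**Lemma 4.2.** Let $Z_0$ be a finite binary space, let $H\subseteq Z_0\setminus\{\mathbf 0\}$ have size at most $4$, and let $\varepsilon>0$. There are a finite binary space $T\supseteq Z_0$ and a nonempty set $F\subseteq T$ with the following properties, where summands may repeat.

(i) No nonzero vector of $Z_0$ is a sum of at most two vectors of $F$.

(ii) No vector of $H$ is a sum of three vectors of $F$.

(iii) For all large $L$, the matrix with $\lfloor6L/|F|\rfloor$ copies of each vector of $F$ serves all but at most $\varepsilon L$ terms of any sequence of $2L$ vectors from $T\setminus H$. The zero vector is allowed in this sequence.

*Proof.* Let $N=2^a-1$ be large. Call the nonzero vectors of $\mathbb F_2^a$ *points*, and the sets of three points with sum zero *lines*. Embed $Z_0$ in $Z=\mathbb F_2^{6N}$, put $T=\mathbb F_2^a\times Z$, and identify $Z$ with $\{\mathbf 0\}\times Z$.

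Independently for each line $\tau$, choose a uniformly random linear map $\lambda_\tau:Z\to\mathbb F_2^3$. Then choose $c_\tau$ uniformly in $\mathbb F_2^3\setminus\lambda_\tau(H)$, and write it in any way as $c_\tau=\sum_{i\in\tau}c_{\tau,i}$. For a point $i$ let
$$E_i=\{x\in Z:\lambda_\tau(x)=c_{\tau,i}\text{ for all }\tau\ni i\},\qquad\text{and put}\qquad F=\bigcup_i\{i\}\times E_i.$$

Call $\tau$ *good for* $z\in Z\setminus H$ if $\lambda_\tau(z)=c_\tau$. Since $\mathrm P(\lambda_\tau(z)\in\lambda_\tau(H))\le1/2$, the lines are good independently with a common probability $p_z\ge1/16$. Let $\deg_z(i)$ count the good lines through $i$. With probability tending to $1$ as $N\to\infty$, the following hold.

(a) For any three points, the coordinate functionals of the maps $\lambda_\tau$, over all lines containing at least one of these points, are linearly independent.

(b) For every nonzero $z\in Z_0$ and every point $i$, some $\tau\ni i$ has $\lambda_\tau(z)\ne\mathbf 0$.

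(c) For every $z\in Z\setminus H$ we have $\sum_i|\deg_z(i)-p_z(N-1)/2|\le N^{7/4}$.

Indeed, (a) concerns fewer than $9N/2$ functionals at a time, and fails with probability at most $N^32^{-3N/2}$. Property (b) fails with probability at most $|Z_0|\,N\,8^{-(N-1)/2}$. In (c), fix $z$ and replace the absolute values by fixed signs. The result is a sum of at most $N^2/6$ independent centered variables, each with range of length at most $3$. By Hoeffding's inequality it exceeds $N^{7/4}$ with probability at most $\exp(-N^{3/2})$. There are at most $2^{7N}$ choices of $z$ and the signs.

Fix an outcome satisfying (a)–(c). By (a), the sets $E_i$ are affine subspaces of equal size. No vector of $F$ lies in $Z$, and a sum of two that lies in $Z$ belongs to some $E_i+E_i$. So (b) gives (i). If three vectors of $F$ have sum $z\in Z$, their points form a line $\tau$, and $\lambda_\tau(z)=c_\tau$. This gives (ii).

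For (iii), we claim that each $(y,z)\in T\setminus H$ is the sum of a random triple from $F$ whose three marginals are within total variation distance $o(1)$ of uniform. Here $o(1)$ refers to $N\to\infty$ and is uniform in $(y,z)$.

We will first choose distinct points $i,j,l$ with sum $y$, and then a uniform solution of $x_i+x_j+x_l=z$ in $E_i\times E_j\times E_l$. Let $\tau$ be the line through $j$ and $l$. By (a), $E_j+E_l=\{x:\lambda_\tau(x)=c_{\tau,j}+c_{\tau,l}\}$, and all its elements have equally many representations. Thus $x_i$ is uniform on
$$\{x\in E_i:\lambda_\tau(x)=\lambda_\tau(z)+c_{\tau,j}+c_{\tau,l}\},\tag{4}$$
provided that this set is nonempty. Our choice of points will be symmetric, so it suffices to consider $(i,x_i)$.

If $y=\mathbf 0$, choose a uniformly random good line, in random order. Then (4) is all of $E_i$, and $i$ is nearly uniform by (c).

If $y\ne\mathbf 0$, choose the three points uniformly subject to being distinct with sum $y$. Then $i$ is uniform on the points other than $y$. Given $i$, the line $\tau$ is uniform among the $(N-3)/2$ lines through $i+y$ that avoid $i$. By (a), the corresponding sets (4) are independent events of probability $1/8$ in the uniform distribution on $E_i$. The density of $x_i$ relative to this distribution therefore has mean $1$ and variance $14/(N-3)$. This proves the claim.

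Given $2L$ vectors, choose such triples independently. The expected number of uses of vectors of $F$ in excess of their supply is at most $o(1)L+O_F(\sqrt L)$, where the second term accounts for fluctuations and rounding. Dropping one term of the sequence for each excess use proves (iii), if first $N$ and then $L$ is large. $\square$

We can now show that the base in Corollary 3.3 cannot be lowered.

**Theorem 4.3.** For every $1<\beta<\theta$ there is $c>0$ such that, for all large $k$, there is a binary matrix $G$ with $k$ rows and $t_{fP}(G)\ge\beta^k$ that fails to serve some sequence of at most $(1-c)\,t_{fP}(G)$ requests. This sequence consists of copies of two standard basis vectors. In particular,
$$t_{fb}(G)\le t_b(G)<(1-c)\,t_{fP}(G)\le(1-c)\,t_P(G).$$

*Proof. Step 1: parameters.* Fix $\ell$ with $\theta^{\ell^2/((\ell+1)(\ell+2))}>\beta$, and take $c_1$ from Lemma 4.1. By the Gilbert–Varshamov bound, there is $\delta\in(0,1]$ such that binary linear codes of rate at least $\ell/(\ell+1)$ and relative distance at least $\delta$ exist for all large lengths. Put
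$$\varepsilon=\frac\delta{25}\min\Big\{\frac19,\frac{c_1}3\Big\}.$$
Let $Z_0$ have the basis $\mathbf z_0,\mathbf z_1,\mathbf p_0,\mathbf p_1,\mathbf s$. Obtain $T$ and $F$ from Lemma 4.2 with
$$H=\{\mathbf z_0,\ \mathbf z_0+\mathbf p_1,\ \mathbf z_1,\ \mathbf z_1+\mathbf p_0\}.$$
Everything so far depends only on $\beta$.

For large $k$ put $k_0=k-5-\dim T$. Apply Lemma 4.1 with the largest $d$ for which $\dim U\le k_0\ell/(\ell+1)$. Then $L\ge\beta^k$ by the choice of $\ell$. There is a linear map $\iota:U\to\mathbb F_2^{k_0}$ under which every nonzero vector has an image of Hamming weight at least $\delta k_0$.

*Step 2: the matrix.* Extend $\mathbb F_2^{k_0}$ to $W=\mathbb F_2^{k_0+3}$ by three new unit vectors $\mathbf f_0,\mathbf f_1,\mathbf f_2$. Let $\mathbf 1$ be the all-one vector of $W$. We work in the $k$-dimensional space $W\oplus\mathbb F_2^2\oplus T$. The columns of $G$ are:

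- $L$ copies of each unit vector of $W$, and $L$ copies of $\mathbf s$;
- $\lfloor6L/|F|\rfloor$ copies of each vector of $F$;
- one *special column* for each of the $3L$ vectors $(u,\xi)\in U\times\mathbb F_2$ of Lemma 4.1, namely
$$\begin{aligned}
&\big(\iota(u)+\mathbf 1,\ (1,1),\ \xi(\mathbf p_0+\mathbf p_1)+\mathbf p_0\big)&&\text{for }(u,\xi)\in\mathcal A,\\
&\big(\iota(u),\ (1,0),\ \xi(\mathbf p_0+\mathbf p_1)\big)&&\text{for }(u,\xi)\in\mathcal B,\\
&\big(\iota(u),\ (0,1),\ \xi(\mathbf p_0+\mathbf p_1)\big)&&\text{for }(u,\xi)\in\mathcal C.
\end{aligned}$$

The special columns of an $\alpha$-triple sum to $(\mathbf 1,\mathbf 0,\mathbf p_\alpha)$.

*Step 3: serving equal requests.* Consider a request $(\mathbf w,\sigma,\mathbf y)$. Let $\alpha=1$ if $\mathbf y\in\mathbf z_1+\langle\mathbf p_0,\mathbf p_1\rangle$, and $\alpha=0$ otherwise. Partition the special columns into $L$ $\alpha$-triples. Give each triple one copy of $\mathbf s$ and one copy of each unit vector of $W$.

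Split each triple into two parts that both have sum $\sigma$ in $\mathbb F_2^2$. If $\sigma=\mathbf 0$, one part is empty, and otherwise one part is a single column. The sums of the two parts in $W$ differ by $\mathbf 1$, so complementary sets of unit vectors correct both of them to $\mathbf w$.

The two parts still lack vectors $\mathbf y'$ and $\mathbf y'+\mathbf p_\alpha$ of $T$, where $\mathbf y'\in\mathbf y+\langle\mathbf p_0,\mathbf p_1\rangle$. The only two elements of $H$ that differ by $\mathbf p_\alpha$ lie in $\mathbf z_{1-\alpha}+\langle\mathbf p_0,\mathbf p_1\rangle$. By the choice of $\alpha$, at most one of the two missing vectors is therefore in $H$. If one is, add $\mathbf s$ to that part, which moves its missing vector out of $H$.

Lemma 4.2(iii) supplies all but at most $\varepsilon L$ of the $2L$ missing vectors. Hence
$$t_{fP}(G)\ge(2-\varepsilon)L\ge\beta^k.\tag{5}$$

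*Step 4: a sequence that cannot be served.* For $\alpha\in\{0,1\}$ let
$$\mathbf r_\alpha=(\mathbf 1+\mathbf f_{1-\alpha},\ \mathbf 0,\ \mathbf z_\alpha).$$
Put $g=\lfloor\varepsilon L\rfloor$, and suppose that $G$ serves $L-g$ copies of $\mathbf r_0$ together with $L-g$ copies of $\mathbf r_1$. Give the columns the following costs.

| column | special | from $F$ | $\mathbf s$ | unit vector of $\mathbb F_2^{k_0}$ | $\mathbf f_2$ | $\mathbf f_0,\mathbf f_1$ |
|---|---|---|---|---|---|---|
| cost | $2$ | $2$ | $1$ | $1/k_0$ | $4$ | $0$ |

The total cost of all columns is at most $6L+12L+L+L+4L=24L$.

Consider a recovery set for $\mathbf r_\alpha$. Its columns from $F$ sum to an element of $\mathbf z_\alpha+\langle\mathbf p_0,\mathbf p_1,\mathbf s\rangle$, which is a nonzero vector of $Z_0$. By Lemma 4.2 they cost at least $6$, and at least $8$ if their sum is in $H$. Let $Y$ be the set of its special columns. These sum to zero in $\mathbb F_2^2$, which leaves four cases.

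- **$Y=\emptyset$.** The set contains $\mathbf f_\alpha$, $\mathbf f_2$ and every unit vector of $\mathbb F_2^{k_0}$. Since $\mathbf z_\alpha\in H$, it also contains $\mathbf s$ or a fourth column from $F$. It costs at least $12$. Call such a set *direct*.
- **$|Y|=2$.** Both columns come from the same family, so the set must contain $\mathbf f_2$. It costs at least $14$.
- **$|Y|=3$.** There is one column from each family, so the set contains $\mathbf f_{1-\alpha}$. It costs at least $12$. If the three underlying vectors have a nonzero sum in $U$, then at least $\delta k_0$ unit vectors of $\mathbb F_2^{k_0}$ are needed, and the cost is at least $12+\delta$. If $Y$ is a $(1-\alpha)$-triple, the cost is at least $13$, because $\mathbf z_\alpha+\mathbf p_{1-\alpha}\in H$. Otherwise $Y$ is an $\alpha$-triple, and we call the set *regular*.
- **$|Y|\ge4$.** The set costs at least $14$.

So all $2(L-g)$ recovery sets cost at least $12$, and those that are neither direct nor regular cost at least $12+\delta$. There are at most $24g/\delta$ of the latter.

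Let $x_\alpha$ and $y_\alpha$ be the numbers of regular and direct sets for $\mathbf r_\alpha$, and put $e=25g/\delta$. Then $x_\alpha+y_\alpha\ge L-e$. Counting the copies of $\mathbf f_2$ and of $\mathbf f_{1-\alpha}$ gives
$$y_0+y_1\le L,\qquad x_\alpha+y_{1-\alpha}\le L.$$
It follows that $x_0+x_1\ge L-2e$ and $|x_0-x_1|\le e$. Our choice of $\varepsilon$ ensures $e\le L/9$ and $2e<c_1L$. Hence $x_0,x_1\ge L/3$ and $x_0+x_1>(1-c_1)L$, contradicting Lemma 4.1(ii).

By (5), this sequence has length $2(L-g)\le(1-\varepsilon/2)\,t_{fP}(G)$ for large $k$, so we may take $c=\varepsilon/2$. Finally, $\mathbf r_0$ and $\mathbf r_1$ are linearly independent. A change of basis turns them into standard basis vectors and leaves $t_{fP}(G)$ unchanged. $\square$

**Remark 4.4.** Serving a request twice from complementary sets, as in Step 3, is the idea of the $3$-by-$4$ example in [4], credited there to Oksner and Skachek. The stars in Lemma 4.1 act like the truth-setting gadgets in the classical reduction to three-dimensional matching [17]. Using an expander to make many local choices agree goes back to Papadimitriou and Yannakakis [18].

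## 5 Conclusion

We have determined the exponential rate at which equal requests become asymptotically hardest for all binary matrices. Once a matrix with $k$ rows serves $k^{43}\theta^k$ copies of every request, its functional batch and PIR parameters agree up to a factor tending to $1$ as $k\to\infty$. For every base $1<\beta<\theta$, serving $\beta^k$ copies is not enough, and two different requests already witness this. The threshold for ordinary batch and PIR codes has the same base. Both directions rest on the maximum size of a tri-colored sum-free set.

Three questions remain. Our constant $c$ in Theorem 4.3 depends on $\beta$, and we do not know whether it can be made absolute. That theorem also shows that the difference $t_{fP}(G)-t_{fb}(G)$ can be as large as $\theta^{k-o(k)}$, and we do not know whether it is always at most $\theta^{k+o(k)}$. Finally, we have treated only $\mathbb F_2$, and it is natural to ask whether tri-colored sum-free sets give the threshold over every finite field.

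## References

[1] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai, "Batch codes and their applications," *Proc. STOC*, 2004.

[2] A. Fazeli, A. Vardy and E. Yaakobi, "PIR with low storage overhead: coding instead of replication," arXiv:1505.06241.

[3] Y. Zhang, T. Etzion and E. Yaakobi, "Bounds on the length of functional PIR and batch codes," *IEEE Trans. Inf. Theory* 66, 2020.

[4] J. Lember and A.-E. Riet, "Equal requests are asymptotically hardest for data recovery," arXiv:2405.02107.

[5] A. B. Kılıç, A. Ravagnani and F. Salizzoni, "The length of functional batch and PIR codes," arXiv:2508.02586.

[6] I. B. Essayag and A. L. Zabokritskiy (Yohananov), "The functional batch conjecture and its extension to all finite fields," arXiv:2611.34382.

[7] D. Munhá Correia, A. Pokrovskiy and B. Sudakov, "Short proofs of rainbow matching results," *Int. Math. Res. Not.*, 2023.

[8] J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin and C. Umans, "On cap sets and the group-theoretic approach to matrix multiplication," *Discrete Analysis*, 2017.

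[9] R. Kleinberg, W. Sawin and D. E. Speyer, "The growth rate of tri-colored sum-free sets," *Discrete Analysis*, 2018.

[10] M. Molloy and B. Reed, "Near-optimal list colorings," *Random Structures Algorithms* 17, 2000.

[11] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards* 69B, 1965.

[12] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.* 43, 2006.

[13] J. Fox and L. M. Lovász, "A tight bound for Green's arithmetic triangle removal lemma in vector spaces," *Adv. Math.* 321, 2017.

[14] S. Arora, A. Frieze and H. Kaplan, "A new rounding procedure for the assignment problem with applications to dense graph arrangement problems," *Math. Program.* 92, 2002.

[15] C. Chekuri, J. Vondrák and R. Zenklusen, "Multi-budgeted matchings and matroid intersection via dependent rounding," *Proc. SODA*, 2011.

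[16] J. Kahn and P. M. Kayll, "Fractional v. integral covers in hypergraphs of bounded edge size," *J. Combin. Theory Ser. A* 78, 1997.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[18] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. System Sci.* 43, 1991.
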